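# Latent Guided Sampling at a Geometric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Guided Sampling (LGS) searches for solutions of a combinatorial problem with Markov chains whose target is tuned by Stochastic Approximation. Surendran, Fermanian and Le Corff bound its total variation distance to the limiting target by $O(m^{-\gamma}\log m+a_m)$, where $a_m$ is the parameter error after $m$ iterations. We show that a correction of the decoding step removes both terms. For decoders that are analytic in the trained parameters, as theirs is, the corrected sampler has error $O(\rho^m)$ with $\rho<1$ after $O(m)$ decoder calls. The proposals may interact, and the limit may be an arbitrarily degenerate isolated equilibrium. At a non-isolated limit, the same rate holds towards a nearby equilibrium. Lower bounds show that the geometric order is optimal, that no rule for updating the parameters can beat $1/m$ without a correction, and that infinite differentiability cannot replace analyticity.

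## 1 Introduction

Neural solvers for Combinatorial Optimization often keep learning at inference time. The LGS method of Surendran et al. (2025) does so by coupling Markov Chain Monte Carlo (MCMC) with Stochastic Approximation (SA). A kernel $P_\theta$ samples from a cost-weighted distribution $\pi_\theta$, and the samples are used to update $\theta$.

For a frozen parameter, their Theorem 5.2 gives geometric convergence. Their main result, Theorem 5.3, treats the adaptive algorithm. If the step sizes are $m^{-\gamma}$ and $\|\theta_m-\theta_\infty\|_{\mathrm L_2}=O(a_m)$, it gives
$$
\mathbb E\big\|\mu P_{\theta_1}\cdots P_{\theta_m}-\pi_{\theta_\infty}\big\|_{\rm TV}=O(m^{-\gamma}\log m+a_m). \tag{1}
$$
The loss of the geometric rate may seem unavoidable, because in general $\theta_\infty$ cannot be estimated to better than $m^{-1/2}$. However, sampling from $\pi_{\theta_\infty}$ does not require an accurate estimate of $\theta_\infty$. We show that a parameter within a fixed distance of the limit is enough to draw from the limiting decoder *exactly*.

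Our contributions are the following.

- We construct a corrected sampler that converges geometrically, at a constant factor in cost and with the same access to the decoder (Theorem 5.3). No convexity or nonsingular Hessian is needed, and $a_m$ may tend to zero arbitrarily slowly.
- We prove that both the change of algorithm and the regularity that we add to the hypotheses of (1) are needed, and that no sampler is faster than geometric in the worst case (Theorem 5.4).
- As a baseline, we sharpen (1) for the unchanged algorithm (Theorem 5.1).

## 2 Related Work

**Adaptive MCMC and Stochastic Approximation.** Andrieu and Atchadé (2007) bound the error of adaptive chains with a fixed target in terms of the step size. Fort et al. (2011) prove ergodicity for moving targets. For SA with Markovian noise and a constant step, the bias is of the order of the step (Allmeier and Gast, 2024; Huo et al., 2024). Theorem 5.1 adapts such weak-error arguments and the perturbation method of Mitrophanov (2005). We claim no new technique for it.

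**Debiasing and exact simulation.** Randomized truncation (McLeish, 2011; Rhee and Glynn, 2015) gives unbiased, finite-variance estimators of the solutions of nondegenerate convex stochastic programs (Blanchet et al., 2019). Sampling requires control of the range of the estimator as well, which is a real obstacle (Jacob and Thiery, 2015). Cui and Liu (2025) reduce the bias of plug-in conditional samplers from $1/m$ to any fixed power of $1/m$. Chen et al. (2026) obtain high-accuracy samplers for a fixed log-concave target from stochastic queries. Our target is instead defined implicitly, by a possibly singular equation observed through a Markov chain. We know of no earlier geometric rate in this setting.

**Tools.** We use the Bernoulli factory of Nacu and Peres (2005). Solving a nonlinear equation by a random recursion goes back to McKean (1975) and, for coins, to Mossel and Peres (2005). Lemma C.5 is a form of the deflation of singular equations (Leykin et al., 2006; Hauenstein and Wampler, 2013), with a proof in the style of Wilkie (1996). Boosting by medians and selection by enumeration are standard. The lower bounds use the random signs of Bakhvalov (1959) and the link between coin simulation and polynomial approximation found in Nacu and Peres (2005).

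## 3 Notation and Background

### 3.1 Notation

We write $\|\cdot\|$ for the maximum norm on $\mathbb C^d$ and $\|\cdot\|_1$ for its dual. Let $\mathsf T_s=\{\theta\in\mathbb C^d:\|\operatorname{Im}\theta\|<s\}$. The law of $X$ is $\mathcal L(X)$, and $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. The positive constants $c$ and $\kappa$ may change from line to line.

### 3.2 Problem Setting

The problem instance is fixed and omitted from the notation. It has a finite set $\mathsf Y$ of feasible solutions and a cost $C$. The encoder is a density $p_\phi$ on a compact latent space $\mathsf Z\subset\mathbb R^{d_z}$. The decoder is a distribution $p_\theta(\cdot|z)$ on $\mathsf Y$, with $\theta\in\mathbb R^d$. For $\lambda>0$, the target and the objective are
$$
\pi_\theta(z,y)\propto p_\phi(z)p_\theta(y|z)e^{-\lambda C(y)},\qquad J(\theta)=\pi_\theta(C).
$$
A *call* either draws $y\sim p_\theta(\cdot|z)$ and returns it with its cost, or evaluates $p_\theta(y|z)$ and its score. In both cases $\theta$ is real. We measure work in calls. Arithmetic is exact, and drawing from or evaluating the encoder and the proposals is free.

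### 3.3 Latent Guided Sampling

The state is a population $\xi=(z^k,y^k)_{k\le K}$. The kernel $P_\theta$ draws, independently for each $k$, a proposal $\tilde z^k\sim q_k(\cdot|z^{1:K})$, a solution $\tilde y^k\sim p_\theta(\cdot|\tilde z^k)$ and a uniform variable $U^k$. It replaces $(z^k,y^k)$ by $(\tilde z^k,\tilde y^k)$ if
$$
U^k\le\alpha^k:=1\wedge\frac{p_\phi(\tilde z^k)}{p_\phi(z^k)}e^{-\lambda(C(\tilde y^k)-C(y^k))}.
$$
Proposals outside $\mathsf Z$ are rejected without decoding.

LGS starts from $\theta_0$ and $X_0\sim\mu$. We assume that $\mu$ can be sampled with $K$ calls, as is true of $\nu_{\theta_0}$, where $\nu_\theta=(p_\phi p_\theta)^{\otimes K}$. The recursion is
$$
X_{m+1}\sim P_{\theta_m}(X_m,\cdot),\qquad \theta_{m+1}=\theta_m-\gamma_{m+1}H_{\theta_m}(X_{m+1}),
$$
$$
H_\theta(\xi)=\frac1K\sum_k\Big(C(y^k)-\frac1K\sum_jC(y^j)\Big)\nabla_\theta\log p_\theta(y^k|z^k).
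$$
One iteration uses at most $2K$ calls. Let $\Pi_\theta$ be the invariant law of $P_\theta$ (Appendix A), and let $h(\theta)=\Pi_\theta(H_\theta)$ be the mean field.

We call the proposal *plain* if $q_k(\tilde z|z^{1:K})=q(\tilde z|z^k)$ with $q$ symmetric. Detailed balance then gives $\Pi_\theta=\pi_\theta^{\otimes K}$. Since $H_\theta$ is an empirical covariance and $\nabla J=\operatorname{Cov}_{\pi_\theta}(C,\nabla\log p_\theta)$, we also have $h=(1-1/K)\nabla J$. Simultaneous updates with interacting proposals need not preserve the product law (Sprungk et al., 2023), so we state our results for $\Pi_\theta$.

## 4 Corrected Latent Guided Sampling

### 4.1 Estimators

Under the assumptions of Section 5, $\theta_\infty$ is a zero of $h$, and $h$ extends holomorphically to $\mathsf T_{3s}$ for an explicit $s>0$. Let $\mathcal A$ be the countable set of polynomial expressions, with rational coefficients, in the components of $h$ and their partial derivatives of all orders.

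For each $f\in\mathcal A$ and $\theta\in\mathsf T_{2s}$, Lemma C.3 gives an unbiased estimator $\hat f(\theta)$. It is bounded by a known number $M_f\ge1$ and uses a known number $e_f\ge1$ of draws of a basic estimator $\hat h$.

### 4.2 Certificates

The equation $h=0$ may be singular at $\theta_\infty$, so we replace it by a regular one. A *candidate* is a pair $(I,F)$ with $I\subset\{1,\dots,d\}$ and $F\in\mathcal A^I$. For $j\notin I$ and $f\in\mathcal A$, set
$$
D_jf=\det\frac{\partial(F,f)}{\partial(\theta_I,\theta_j)}\in\mathcal A .
$$
The candidate is a *certificate* if the following conditions hold.

- **(C1)** $F_i(\theta_\infty)=0$ for $i\in I$.
- **(C2)** $|\partial_jF_i(\theta_\infty)-\mathbf 1_{i=j}|\le1/(150d)$ for $i,j\in I$.
- **(C3)** $D_{j_1}\cdots D_{j_k}h_l(\theta_\infty)=0$ for all $l\le d$, $k\ge0$ and $j_1,\dots,j_k\notin I$.

For example, if the Jacobian of $h$ at $\theta_\infty$ is invertible, we can take $F=Bh$ with $B$ a rational approximation of its inverse. A certificate exists in all cases (Lemma C.5).

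Each condition has the form $|f(\theta_\infty)|\le b$ with $f\in\mathcal A$ and $b\ge0$. We fix an enumeration of the candidates and a single list of all the conditions of all candidates. Neither depends on the instance.

### 4.3 Inference

Given a candidate and an anchor $\vartheta\in\mathbb R^d$, set $M_F=1\vee\max_iM_{F_i}$ and
$$
\delta=\frac s2\wedge\frac{s^2}{300M_F},\qquad \Psi(u)=u-\frac{F(\vartheta+\delta u)}{\delta},\qquad u\in\mathbb D:=\{u\in\mathbb C^I:\|u\|\le1\}.
$$
Here $u$ is extended by zero outside $I$. Fixed points of $\Psi$ correspond to zeros of $F$.

Apply Lemma C.4 to each coordinate of $50(u-\hat F(\vartheta+\delta u)/\delta)$, and divide by $50$. This gives an estimator $\hat\Psi(u)$ with $\|\hat\Psi(u)\|\le3/50$, which is unbiased whenever $\|\Psi(u)\|\le1/50$.

The following recursive procedure applies to any function $g$ on $\mathbb D$ with an estimator $\hat g$. It estimates $g$ at the fixed point of $\Psi$.

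> **Eval$(g)$.** Draw $k\ge0$ with probability $\frac23 3^{-k}$. Draw $V_1,\dots,V_k$ by independent runs of Eval$(\Psi)$. Draw $\omega_1,\dots,\omega_k$ independently and uniformly on the unit circle. Return
> $$\frac32\,\frac{(k/3)^k}{k!}\,\bar\omega_1\cdots\bar\omega_k\;\hat g\Big(\frac9k\sum_{j\le k}\omega_jV_j\Big),$$
> which means $\frac32\hat g(0)$ when $k=0$.

We apply it to $g_{z,y}(u)=p_{\vartheta+\delta u}(y|z)/p_\vartheta(y|z)-1$, with the estimator of Lemma C.1.

> **Decode$(z)$.** Draw $y\sim p_\vartheta(\cdot|z)$ and $W=\operatorname{Re}\text{Eval}(g_{z,y})$. Return $y$ with probability $(1+W)/2$. Otherwise start again.

> **Algorithm 1: Corrected LGS.** The inputs are positive integers $m,n,\ell$.
>
> 1. Run LGS for $\ell$ iterations, $m$ times independently. Let $\vartheta$ be the coordinatewise median of the final parameters.
> 2. Set $\tau_n=1/(sn)+2/\sqrt n$. For each of the first $n$ listed conditions $|f(\theta_\infty)|\le b$ that has $e_f\le n$, compute the mean $\bar f$ of $n^2m$ draws of $\operatorname{Re}\hat f(\vartheta)$. Discard the corresponding candidate if $|\bar f|>b+M_f\tau_n$. Select the first remaining candidate.
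> 3. Draw $\tilde X_0\sim\mu$ and make $m$ MCMC steps as in Section 3.3, with $\tilde y^k=\text{Decode}(\tilde z^k)$. Return $\tilde X_m$.
>
> If Stages 2 and 3 together reach $n^5m$ calls, stop and return an arbitrary state.

The algorithm always uses at most $(3K\ell+n^5)m$ calls.

## 5 Theoretical Results

### 5.1 Convergence Analysis for the Uncorrected Chain

**Assumption 1.** There are known positive constants such that $0\le C\le\bar C$, and such that $0<p_\phi\le\bar p$ and $q_k(\cdot|z^{1:K})\ge\underline q$ on $\mathsf Z$.

These are the bounds used in the proofs of Surendran et al. (2025), and they cover the interacting Gaussian proposal of that paper. We set
$$
\varepsilon_0=\tfrac12\wedge\big(e^{-\lambda\bar C}\underline q/\bar p\big),\qquad\varepsilon=\varepsilon_0^K .
$$

**Assumption 2.** There are known $R,L>0$ such that, for all $(z,y)$, the map $\theta\mapsto\log p_\theta(y|z)$ extends holomorphically to $\mathsf T_R$, with $\|\nabla\log p_\theta(y|z)\|_1\le L$ there.

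This strengthens the bounded-score hypothesis behind (1): the bound is uniform and holds on a complex neighborhood. Only measurability is required in $z$. Appendix A.2 verifies the assumption for the tanh-softmax decoder with last-layer updates used in LGS.

**Assumption 3.** The step sizes are deterministic and nonnegative, with $\sum_m\gamma_m=\infty$. For some $\theta_\infty\in\mathbb R^d$, we have $a_m:=(\mathbb E\|\theta_m-\theta_\infty\|^2)^{1/2}\to0$.

This is the convergence hypothesis of (1), with the usual condition on the steps.

**Theorem 5.1.** *Let Assumptions 1–3 hold.*

*(i) We have $h(\theta_\infty)=0$. Both $\|\mathcal L(X_{m+1})-\Pi_{\theta_\infty}\|_{\rm TV}$ and $\mathbb E\|\mu P_{\theta_1}\cdots P_{\theta_m}-\Pi_{\theta_\infty}\|_{\rm TV}$ are at most*
$$
(1-\varepsilon)^m+KL\sum_{j=1}^m(1-\varepsilon)^{m-j}a_j .
$$

*(ii) Suppose also that $\gamma_m=\gamma_1m^{-\gamma}$ with $0<\gamma<1$, that $a_m=O(m^{-a})$ with $a>0$, and that the eigenvalues of the Jacobian of $h$ at $\theta_\infty$ have positive real parts. Then*
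$$
\|\mathcal L(X_m)-\Pi_{\theta_\infty}\|_{\rm TV}=O(m^{-\gamma}+m^{-2a}).
$$

Part (i) removes the first term of (1). Part (ii) shows that, at a nondegenerate limit, the parameter error enters the law of the chain only through its square. Both rates remain polynomial.

### 5.2 Convergence Analysis for the Corrected Chain

**Proposition 5.2.** *Let Assumptions 1 and 2 hold. Let $(I,F)$ satisfy (C1) and (C2), and let $\|\vartheta-\theta_\infty\|\le s\delta/(150M_F)$. There is $\theta_\star\in\mathbb R^d$, depending continuously on $\vartheta$, with*
$$
F(\theta_\star)=0,\qquad\|\theta_\star-\theta_\infty\|\le(1+2M_F/s)\|\vartheta-\theta_\infty\|,
$$
*such that Decode$(z)$ has law exactly $p_{\theta_\star}(\cdot|z)$ for every $z$. Its number of calls has exponential tails, with constants depending only on $(I,F)$, $K$, $\lambda$ and the constants of the two assumptions.*

To identify $\theta_\star$ with the original limit, we use one more condition.

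**Assumption 4.** Every real zero $\theta$ of $h$ close enough to $\theta_\infty$ satisfies $p_\theta=p_{\theta_\infty}$.

This holds at any isolated zero, however degenerate. It also allows redundant parameters. We can now state the main result.

**Theorem 5.3.** *Let Assumptions 1–3 hold. There are $n_0$ and $\kappa$ such that the following holds for all $n\ge n_0$, all $\ell$ with $a_\ell\le1/(2n)$, and all $m\ge1$. Let $\mathcal G$ be the $\sigma$-field generated by Stages 1 and 2 of Algorithm 1. There is a $\mathcal G$-measurable $\theta_\star$, with $h(\theta_\star)=0$ and $\|\theta_\star-\theta_\infty\|\le\kappa/n$, such that*
$$
\mathbb E\big\|\mathcal L(\tilde X_m\mid\mathcal G)-\Pi_{\theta_\star}\big\|_{\rm TV}\le(1-\varepsilon)^m+5e^{-m/8}. \tag{2}
$$
*If the proposal is plain and $K\ge2$, then $J(\theta_\star)=J(\theta_\infty)$. If Assumption 4 holds, then $\Pi_{\theta_\star}=\Pi_{\theta_\infty}$, and in particular*
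$$
\big\|\mathcal L(\tilde X_m)-\Pi_{\theta_\infty}\big\|_{\rm TV}\le(1-\varepsilon)^m+5e^{-m/8}.
$$

The integers $n$ and $\ell$ need not depend on $m$. Accuracy $\eta$ therefore costs $O(\log(1/\eta))$ calls, whereas (1) requires at least a power of $1/\eta$. The sequence $(a_m)$ affects only the constant in the cost.

Knowledge of $n_0$ can be traded for a logarithm. If $a_m$ decays at some unknown polynomial rate, then $\ell=\lceil\log m\rceil$ and $n=\lceil\log\ell\rceil$ are admissible for large $m$, and the cost is $O(m\log m)$.

The proof also allows Stage 3 to use a different proposal satisfying Assumption 1. With a plain one, the limit under Assumption 4 is $\pi_{\theta_\infty}^{\otimes K}$, even if $\theta_\infty$ was produced by interacting chains.

### 5.3 Lower Bounds

Take $\mathsf Z=[0,1]$, $\mathsf Y=\{0,1\}$, $C(y)=y$, $p_\phi=q=1$ and $d=1$. Let $K\ge2$ and $\gamma_m=m^{-\gamma}$ with $1/2<\gamma\le1$. Consider the decoders
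$$
p_\theta(1|z)=\tfrac14+\tfrac18\big(\tanh\theta-\sigma(z)\big)^2, \tag{3}
$$
where $\sigma:[0,1]\to\{-1,1\}$ is measurable and $t_\sigma=\int\sigma$ satisfies $|t_\sigma|\le t_0$. An algorithm knows everything except $\sigma$, which it accesses through at most $N$ calls. The *error* of a sampler is the total variation distance between the law of its first particle and $\pi_{\theta_\infty}$.

A *plug-in sampler* starts from $\nu_{\theta_0}$ and makes a fixed number $m\ge1$ of steps $X_{j+1}\sim P_{\theta_j}(X_j,\cdot)$, choosing each $\theta_j$ from the past by an arbitrary rule. This includes LGS with any optimizer, averaging scheme or update schedule.

**Theorem 5.4.** *For small enough $t_0>0$, the family (3) satisfies Assumptions 1–4. The following statements hold for large $N$, in the worst case over $\sigma$.*

*(i) Every estimator of $\theta_\infty$ has $\mathrm L_2$ error at least $cN^{-1/2}$. Every plug-in sampler has error at least $c/N$.*

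*(ii) Every sampler has error at least $e^{-\kappa N}$. Stage 3 of Algorithm 1, with one fixed anchor and one fixed certificate, has error at most $e^{-cN}$.*

*(iii) There is a variant of (3), satisfying Assumptions 1, 3 and 4, for which no sampler has error $O(e^{-cN})$ for any $c>0$. In this variant $\log p_\theta$ is infinitely differentiable in $\theta$, with each derivative bounded.*

Thus, on one family, the corrected sampler is exponentially accurate while every plug-in sampler has polynomial error.

## 6 Conclusion

For analytic decoders, learning the target need not destroy geometric convergence. The polynomial rate in (1) comes from inserting an estimated parameter into the decoder, and a randomized rejection step removes it. Our results concern rates only. The constants are large, $n_0$ depends on the instance, and we report no experiments. Convergence of the LGS parameter remains a hypothesis, as it is in (1). Without Assumption 4, we obtain a nearby equilibrium rather than $\theta_\infty$ itself.

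## A Preliminaries

### A.1 The Markov Kernel

We use the splitting of Nummelin (1978). A step *regenerates* if, for every $k$, we have $\tilde z^k\in\mathsf Z$ and
$$
U^k\le\varepsilon_0\,p_\phi(\tilde z^k)/q_k(\tilde z^k|z^{1:K}).
$$
This threshold is at most $e^{-\lambda\bar C}p_\phi(\tilde z^k)/\bar p\le\alpha^k$, so all proposals are then accepted. Regeneration has probability $\varepsilon$, and given regeneration the new state has law $\nu_\theta$. Let $Q_\theta$ be the kernel of a step conditioned not to regenerate. Then
$$
P_\theta=\varepsilon\nu_\theta+(1-\varepsilon)Q_\theta,\qquad\Pi_\theta=\varepsilon\sum_{k\ge0}(1-\varepsilon)^k\nu_\theta Q_\theta^k . \tag{4}
$$
In particular, $P_\theta$ contracts total variation by $1-\varepsilon$, and $\Pi_\theta$ is its unique invariant law.

Regeneration depends only on the variables $(\tilde z^k,U^k)$. Hence $\theta$ enters $\nu_\theta$, $P_\theta$ and $Q_\theta$ only through at most $K$ draws from $p_\theta$. By Assumption 2, these three objects are $KL$-Lipschitz in $\theta$ in total variation. By (4), $\Pi_\theta$ is Lipschitz too.

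Let $f_\theta(\xi)$ be bounded and Lipschitz in $\theta$, uniformly in $\xi$. By Cauchy's estimate, $H_\theta$ is such a function. Set
$$
\Delta_{k,\theta}(\xi):=P_\theta^kf_\theta(\xi)-\Pi_\theta(f_\theta)=(1-\varepsilon)^k(\delta_\xi-\Pi_\theta)Q_\theta^kf_\theta .
$$
The last expression gives
$$
|\Delta_{k,\theta}|\le\kappa(1-\varepsilon)^k,\qquad|\Delta_{k,\theta}-\Delta_{k,\theta'}|\le\kappa(k+1)(1-\varepsilon)^k\|\theta-\theta'\|. \tag{5}
$$

### A.2 The LGS Decoder

This decoder is a product of at most $T$ softmax probabilities over the feasible nodes. When only the last linear layer is trained, the logits are $l_i=\Omega\tanh(\langle\theta,\varphi_i\rangle+b_i)$. Here $\Omega$ is the clipping constant. The real quantities $\varphi_i,b_i$ depend on $z$ and on the partial solution, and $\|\varphi_i\|_1\le B$ by compactness.

Put $B'=(1\vee\Omega)B$ and $R=\pi/(6B')$. On $\mathsf T_R$, the argument of $\tanh$ has imaginary part at most $\pi/6$ in absolute value, so $|\tanh'|\le2$. Thus $\|\nabla l_i\|_1\le2B'$ and $|\operatorname{Im}l_i|\le\pi/3$. It follows that $\operatorname{Re}\sum_ie^{l_i}\ge\frac12\sum_i|e^{l_i}|$. Each log-softmax is therefore holomorphic, with gradient of norm at most $6B'$. Assumption 2 holds with $L=6B'T$.

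## B Convergence Analysis for the Uncorrected Chain

*Proof of Theorem 5.1.* (i) The law $\mathcal L(X_{j+1})=\mathbb E P_{\theta_j}(X_j,\cdot)$ is within $KLa_j$ of $\mathcal L(X_j)P_{\theta_\infty}$. Hence
$$
\|\mathcal L(X_{j+1})-\Pi_{\theta_\infty}\|_{\rm TV}\le(1-\varepsilon)\|\mathcal L(X_j)-\Pi_{\theta_\infty}\|_{\rm TV}+KLa_j .
$$
The product of kernels satisfies the same recursion pathwise, with $\|\theta_j-\theta_\infty\|$ in place of $a_j$. Iterating gives both bounds.

These bounds tend to zero, so $\mathbb EH_{\theta_m}(X_{m+1})\to h(\theta_\infty)$. The series $\sum_m\gamma_{m+1}\mathbb EH_{\theta_m}(X_{m+1})$ converges because $\mathbb E\theta_m$ does. Since $\sum_m\gamma_m=\infty$, this forces $h(\theta_\infty)=0$.

(ii) For $f_\theta$ as in Appendix A.1 and $0\le j\le m$, put $u_j=\mathbb E\Delta_{m+1-j,\theta_j}(X_j)$. Conditioning on the past gives $u_{j-1}=\mathbb E\Delta_{m+1-j,\theta_{j-1}}(X_j)$. Since $\|\theta_j-\theta_{j-1}\|\le\bar CL\gamma_j$, telescoping and (5) yield
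$$
\big|\mathbb E[f_{\theta_m}(X_{m+1})-\Pi_{\theta_m}(f_{\theta_m})]\big|=|u_m|\le\kappa(1-\varepsilon)^m+\kappa\sum_{j=1}^m(m+2-j)(1-\varepsilon)^{m-j}\gamma_j=O(\gamma_m). \tag{6}
$$
By Lemma C.2 and Cauchy's estimate, $h$ and $\theta\mapsto\Pi_\theta(f)$ have bounded first and second derivatives, uniformly over $|f|\le1$.

Let $A$ be the Jacobian of $h$ at $\theta_\infty$, let $v_m=\mathbb E\theta_m-\theta_\infty$, and let $b=\gamma\wedge2a$. Taylor's formula and (6) with $f_\theta=H_\theta$ give
$$
v_{m+1}=(\mathrm{Id}-\gamma_{m+1}A)v_m+O(\gamma_{m+1}m^{-b}).
$$
In a suitable norm, $\mathrm{Id}-\gamma_{m+1}A$ has norm at most $1-c\gamma_{m+1}$ for large $m$. Since $m^{-b}-(m+1)^{-b}=o(\gamma_{m+1}m^{-b})$, induction gives $v_m=O(m^{-b})$. A second use of (6) and Taylor's formula gives
$$
|\mathbb Ef(X_{m+1})-\Pi_{\theta_\infty}(f)|=O(\gamma_m+\|v_m\|+a_m^2)=O(m^{-b}),
$$
uniformly over $|f|\le1$. ∎

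## C Convergence Analysis for the Corrected Chain

Call a procedure *light* if there are $t,B>0$ such that its number of calls $N$ satisfies $\mathbb Ee^{tN}\le B$ for every admissible input. Consider successive runs with fresh randomness and adaptively chosen inputs. Markov's inequality gives
$$
\mathbb P(\text{the first }k\text{ runs use at least }x\text{ calls})\le B^ke^{-tx}. \tag{7}
$$
Consequently, running light procedures a random number $S$ of times is light whenever $S$ has uniformly exponential tails. Indeed, the total exceeds $xk$ with probability at most $\mathbb P(S>k)+(Be^{-tx})^k$, and we can choose $x$ with $Be^{-tx}<1$. No independence between $S$ and the costs is needed.

### C.1 Bounded Unbiased Estimators

The first lemma replaces complex evaluations by real ones.

**Lemma C.1.** *Fix a complex vector $\theta$ and a function $g$, possibly vector-valued, that can be computed at real points with boundedly many calls. Suppose that $G(\zeta)=g(\operatorname{Re}\theta+\zeta\operatorname{Im}\theta)$ is holomorphic and bounded by $M$ for $|\zeta|<5$. Then $g(\theta)$ has a light unbiased estimator bounded by $2M$.*

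*Proof.* By the Hermite–Genocchi formula and Cauchy's estimate, a divided difference of $G$ of order $k$ with nodes in the closed unit disc is at most $M4^{-k}$. Take the nodes $x_j=1/(j+1)$, $j\ge0$. Since $|\mathrm i-x_j|\le2$, the remainder in Newton's interpolation formula at $\mathrm i$ tends to zero. Thus
$$
g(\theta)=G(\mathrm i)=\sum_{k\ge0}t_k,\qquad t_k=G[x_0,\dots,x_k]\prod_{j<k}(\mathrm i-x_j),\qquad\|t_k\|\le M2^{-k}.
$$
Draw $k$ with probability $2^{-k-1}$ and return $2^{k+1}t_k$. This takes $k+1$ real evaluations. ∎

Fix $s>0$ such that $15s\le R$ and such that $r:=2e^{15Ls}-1$ satisfies $r^K\le1+\varepsilon/2$. Then
$$
r^K\le5/4,\qquad(1-\varepsilon)r^K\le1-\varepsilon/2. \tag{8}
$$

**Lemma C.2.** *The functions $h$ and $\theta\mapsto\Pi_\theta(f)$, for $|f|\le1$, extend holomorphically to $\mathsf T_{3s}$, with $|\Pi_\theta(f)|\le3$. On this set, $h(\theta)$ has a light unbiased estimator $\hat h(\theta)$ bounded by $5\bar CL$.*

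*Proof.* For real $\theta'$, simulate $\xi_0\sim\nu_{\theta'}$ and then $k$ steps of $Q_{\theta'}$, by repeating any step that regenerates. Let $\Lambda_\theta$ be the product of $p_\theta(y|z)/p_{\theta'}(y|z)$ over the pairs decoded initially and in the retained steps, whether accepted or not. There are at most $K(k+1)$ factors. For real $\theta$,
$$
\nu_\theta Q_\theta^k(f)=\mathbb E[\Lambda_\theta f(\xi_k)].
$$
The right side is holomorphic on $\mathsf T_R$. By the identity theorem, this extension does not depend on $\theta'$.

For $\theta\in\mathsf T_{3s}$, choose $\theta'=\operatorname{Re}\theta$. Then $|\Lambda_\theta|\le r^{K(k+1)}$. By (8), the series in (4) converges uniformly, and $|\Pi_\theta(f)|\le2r^K\le3$. The same argument applies to $H_\theta$, which is holomorphic and bounded by $\bar CL$.

To define $\hat h(\theta)$, draw $k$ with probability $w_k=\frac\varepsilon2(1-\frac\varepsilon2)^k$ and simulate the path above. Apply Lemma C.1 to each function $p_\theta(y|z)/p_{\theta'}(y|z)-1$, with $M=e^{15Ls}-1$, and add one. This estimates each factor of $\Lambda_\theta$ by a variable bounded by $r$. Let $\hat\Lambda$ be the product of these variables. Lemma C.1 also gives an estimator $\hat H$ of $H_\theta(\xi_k)$ bounded by $2\bar CL$.

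Take all these estimators independent given the path, and return
$$
\hat h(\theta)=\frac{\varepsilon(1-\varepsilon)^k}{w_k}\,\hat\Lambda\,\hat H .
$$
It is unbiased by (4), bounded by $4r^K\bar CL\le5\bar CL$ by (8), and light by (7). ∎

**Lemma C.3.** *Each $f\in\mathcal A$ has an estimator as described in Section 4.1. Moreover, $f$ is $(M_f/s)$-Lipschitz on $\mathsf T_s$.*

*Proof.* Let $\omega\in\mathbb C^d$ have independent coordinates, uniform on the unit circle. For $\theta\in\mathsf T_{2s}$ and a multi-index $\beta$, Cauchy's formula shows that $\beta!\,s^{-|\beta|}\bar\omega^\beta\hat h_l(\theta+s\omega)$ has mean $\partial^\beta h_l(\theta)$. Substitute an independent estimator of this form for each factor in the expression $f$. If $f$ is a constant expression, make one unused draw of $\hat h$. This defines $\hat f$, $M_f$ and $e_f$. Since $|f|\le M_f$ on $\mathsf T_{2s}$, Cauchy's estimate gives the Lipschitz bound. ∎

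We next use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). *Let $\varphi$ be real analytic on a closed interval $\mathsf I\subset(0,1)$, with values in $(0,1)$. There is an algorithm that turns independent coins of unknown bias $p\in\mathsf I$ into a coin of bias $\varphi(p)$. The number of coins used has exponential tails, uniformly in $p\in\mathsf I$.*

**Lemma C.4.** *Let $V$ be a light complex estimator, bounded by a known $M\ge1$, whose mean $v$ satisfies $|v|\le1$. Independent copies of $V$ yield a light unbiased estimator of $v$ bounded by $3$.*

*Proof.* From each copy, toss a coin of bias $\frac12+\operatorname{Re}V/(4M)$. The coins are independent, with bias $p=\frac12+\operatorname{Re}v/(4M)$. Apply the cited result to $\varphi(p)=\frac12+M(p-\frac12)$ on $|p-\frac12|\le1/(4M)$. Output $2$ on heads and $-2$ on tails. The mean is $\operatorname{Re}v$. Treat the imaginary part in the same way. The result has modulus $2\sqrt2\le3$. ∎

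### C.2 Proof of Proposition 5.2

**The fixed point.** Write $F'$ for the Jacobian of $F$ at $\theta_\infty$. For $u\in\mathbb D$,
$$
\Psi(u)=(u-F'u)-\frac{F(\theta_\infty+\delta u)-\delta F'u}{\delta}-\frac{F(\vartheta+\delta u)-F(\theta_\infty+\delta u)}{\delta}.
$$
The first term is at most $1/150$ by (C2). The $k$th Taylor coefficient of $\zeta\mapsto F(\theta_\infty+\zeta u)$ is at most $M_Fs^{-k}$. By (C1), the second term is therefore at most $2M_F\delta/s^2\le1/150$. The third is at most $M_F\|\vartheta-\theta_\infty\|/(s\delta)\le1/150$.

Hence $\|\Psi\|\le1/50$ on $\mathbb D$. By Lemma C.4, $\hat\Psi$ is unbiased and light there.

By Cauchy's estimate, $\Psi$ is a $\frac12$-contraction of $\{\|u\|\le1/9\}$ into itself. Its unique fixed point $u_\star$ in this set is continuous in $\vartheta$. It is real, because the iterates of $\Psi$ from $0$ are real, and it satisfies $\|u_\star\|\le2\|\Psi(0)\|$. Put $\theta_\star=\vartheta+\delta u_\star$. Then $F(\theta_\star)=0$ and
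$$
\|\theta_\star-\vartheta\|\le2\|F(\vartheta)\|\le2(M_F/s)\|\vartheta-\theta_\infty\|.
$$

**Termination and range.** The recursion tree of Eval is a Galton–Watson tree whose offspring variable $k$ satisfies $\mathbb E(3/2)^k=4/3$. If it has more than $j$ nodes, then the first $j$ nodes explored have at least $j$ children in total. This has probability at most $(4/3)^j(2/3)^j=(8/9)^j$. The tree is thus finite, and its size has exponential tails.

Since $(k/3)^k/k!\le(e/3)^k\le1$, the output of Eval$(g)$ is bounded by $\frac32\sup\|\hat g\|$. By induction from the leaves, $\|V_j\|\le\frac32\cdot\frac3{50}<\frac19$, and every evaluation point lies in $\mathbb D$. So Eval$(g)$ is well defined, and it is light whenever $\hat g$ is.

**Unbiasedness.** Let $v$ be the mean of Eval$(\Psi)$. Let $g$ be holomorphic near $\mathbb D$, with a bounded unbiased estimator. Expand $g(u)=\sum_kG_k(u,\dots,u)$, where $G_k$ is symmetric and $k$-linear. The series converges uniformly on $\mathbb D$. Averaging over the phases extracts the coefficient of $\omega_1\cdots\omega_k$, which gives the polarization identity
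$$
\mathbb E_\omega\Big[\bar\omega_1\cdots\bar\omega_k\,g\Big(\frac9k\sum_j\omega_jV_j\Big)\Big]=\Big(\frac9k\Big)^kk!\,G_k(V_1,\dots,V_k).
$$
The probability of $k$ times the weight in Eval equals $(k/9)^k/k!$. The $V_j$ are independent with mean $v$, so
$$
\mathbb E\,\text{Eval}(g)=\sum_kG_k(v,\dots,v)=g(v).
$$
Taking $g=\Psi$ gives $v=\Psi(v)$. Since $\|v\|\le1/9$, we conclude that $v=u_\star$.

**Decoding.** For $u\in\mathbb D$ and $|\zeta|<5$, we have $\delta\|\operatorname{Re}u+\zeta\operatorname{Im}u\|\le3s$. Lemma C.1 therefore applies to $g_{z,y}$ with $M=e^{3Ls}-1\le1/8$. This gives $|W|\le3/8$, so $(1+W)/2$ is a probability. One trial of Decode returns $y$ with probability
$$
p_\vartheta(y|z)\,\frac{1+g_{z,y}(u_\star)}2=\frac12p_{\theta_\star}(y|z).
$$
The output thus has law $p_{\theta_\star}(\cdot|z)$. The number of trials is geometric with parameter $1/2$, so Decode is light. All the cost bounds depend only on the quantities listed in the statement. ∎

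### C.3 Existence of Certificates

**Lemma C.5.** *If $h(\theta_\infty)=0$, a certificate exists. For any certificate, the real zeros of $F$ in a suitable neighborhood of $\theta_\infty$ form a connected analytic manifold, which contains $\theta_\infty$ and on which $h$ vanishes.*

*Proof.* Let $\mathfrak p=\{f\in\mathcal A:f(\theta_\infty)=0\}$. Choose $f_1,\dots,f_k\in\mathfrak p$ whose gradients at $\theta_\infty$ form a basis of the span of $\{\nabla f(\theta_\infty):f\in\mathfrak p\}$. Choose a set $I$ of $k$ coordinates on which their Jacobian is invertible. Multiply $(f_1,\dots,f_k)$ by a rational matrix close to the inverse of that Jacobian. The result $F$ satisfies (C1) and (C2), and its gradients span the same space.

For $f\in\mathfrak p$, the last row of the determinant $D_jf(\theta_\infty)$ is then a combination of the other rows. Hence $D_j\mathfrak p\subset\mathfrak p$. Since $h_l\in\mathfrak p$, (C3) follows.

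Now let $(I,F)$ be any certificate. By (C2), $\Gamma=\det(\partial F/\partial\theta_I)$ is nonzero at $\theta_\infty$. By (C1) and the implicit function theorem, the zeros of $F$ near $\theta_\infty$ form an analytic graph, parametrized by a map $\chi$ of the coordinates outside $I$. The Schur complement formula gives
$$
(D_jf)\circ\chi=(\Gamma\circ\chi)\,\partial_j(f\circ\chi).
$$
Thus $(D_{j_1}\cdots D_{j_k}h_l)\circ\chi$ equals $(\Gamma\circ\chi)^k\partial_{j_1}\cdots\partial_{j_k}(h_l\circ\chi)$ plus a linear combination of lower-order derivatives of $h_l\circ\chi$. By (C3) and induction on $k$, all derivatives of $h_l\circ\chi$ vanish at the base point. This function is analytic, so it vanishes nearby. ∎

### C.4 Proof of Theorem 5.3

By Theorem 5.1(i) and Lemma C.5, a certificate exists. Let $(I,F)$ be the first one in the enumeration. It does not depend on $m$, $n$ or $\ell$.

**Stage 1.** Chebyshev's inequality gives $\mathbb P(\|\theta_\ell-\theta_\infty\|>1/n)\le1/4$. By Hoeffding's inequality, more than half of the runs end within $1/n$ of $\theta_\infty$, except with probability $e^{-m/8}$. In that case $\|\vartheta-\theta_\infty\|\le1/n$.

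**Stage 2.** Consider this stage first without the limit on calls. By Hoeffding's inequality, every computed mean satisfies $|\bar f-f(\vartheta)|\le2M_f/\sqrt n$, except with probability $2ne^{-2nm}\le2e^{-m}$. The stage makes at most $n^4m$ draws of $\hat h$. By (7), for large $n$ it uses fewer than $n^5m/2$ calls, except with probability $e^{-m}$.

Let $E\in\mathcal G$ be the intersection of these three good events. On $E$, Lemma C.3 gives
$$
|\bar f-f(\theta_\infty)|\le M_f\tau_n
$$
for every tested condition. Hence $(I,F)$ is not discarded.

Each of the finitely many earlier candidates has a condition with $|f(\theta_\infty)|>b$. For large $n$, that condition is tested and $|f(\theta_\infty)|>b+2M_f\tau_n$, so the candidate is discarded. Therefore, for $n\ge n_0$, the algorithm selects $(I,F)$ on $E$.

**Stage 3.** Increase $n_0$ so that Proposition 5.2 applies on $E$. It gives a zero $\theta_\star$ of $F$ with $\|\theta_\star-\theta_\infty\|\le\kappa/n$. After a further increase of $n_0$, this point lies on the manifold of Lemma C.5, so $h(\theta_\star)=0$. Outside $E$, set $\theta_\star=\theta_\infty$.

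On $E$, conditionally on $\mathcal G$ and without the limit on calls, Stage 3 is exactly a Markov chain with kernel $P_{\theta_\star}$. By (4), its law at time $m$ is within $(1-\varepsilon)^m$ of $\Pi_{\theta_\star}$. It makes one initial draw and at most $Km$ runs of Decode. By (7), for large $n$ it uses fewer than $n^5m/2$ calls, except with conditional probability $e^{-m}$.

The left side of (2) is therefore at most
$$
(1-\varepsilon)^m+e^{-m}+\mathbb P(E^c)\le(1-\varepsilon)^m+e^{-m/8}+4e^{-m},
$$
which proves (2).

For a plain proposal and $K\ge2$, the gradient $\nabla J=h/(1-1/K)$ vanishes on the connected manifold of Lemma C.5. Hence $J(\theta_\star)=J(\theta_\infty)$. Under Assumption 4, a last increase of $n_0$ gives $p_{\theta_\star}=p_{\theta_\infty}$, and so $\Pi_{\theta_\star}=\Pi_{\theta_\infty}$. The unconditional bound follows by convexity of the norm. ∎

## D Proof of Theorem 5.4

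**The assumptions.** Let $t_0\le1/2$ and write $t=t_\sigma$. Assumption 1 is immediate. Assumption 2 holds uniformly in $\sigma$, because on a thin strip the probabilities have bounded derivatives and real parts in $[1/8,7/8]$.

A proposed solution equals $1$ with probability
$$
w(\theta)=w_*(t)+\tfrac18(\tanh\theta-t)^2,\qquad w_*(t)=(3-t^2)/8 .
$$
Moreover $J=\Phi\circ w$, where $\Phi(w)=e^{-\lambda}w/(1-(1-e^{-\lambda})w)$ has positive derivative. With $\theta_\infty=\operatorname{artanh}t$, we get $(\theta-\theta_\infty)h(\theta)>0$ for $\theta\ne\theta_\infty$, and $h'(\theta_\infty)>0$. This gives Assumption 4.

For Assumption 3 we use the Poisson equation, as in Benveniste et al. (1990). Take $f_\theta=H_\theta$ in (5) and put $g_\theta=\sum_k\Delta_{k,\theta}$. This function is bounded and Lipschitz, and $g_\theta-P_\theta g_\theta=H_\theta-h(\theta)$. The sum $S_m=\sum_{j<m}\gamma_{j+1}(H_{\theta_j}(X_{j+1})-h(\theta_j))$ therefore equals
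$$
\sum_{j<m}\gamma_{j+1}\big(g_{\theta_j}(X_{j+1})-P_{\theta_j}g_{\theta_j}(X_j)\big)+\sum_{j<m}\gamma_{j+1}\big(P_{\theta_j}g_{\theta_j}(X_j)-P_{\theta_j}g_{\theta_j}(X_{j+1})\big).
$$
The first part is a martingale bounded in $\mathrm L_2$. Summation by parts turns the second into bounded convergent boundary terms and a series with terms $O(\gamma_j^2+\gamma_j-\gamma_{j+1})$. So $S_m$ converges almost surely, and $\sup_m|S_m|\in\mathrm L_2$.

The drift always points towards $\theta_\infty$. Considering the last crossing of $\theta_\infty$ after time $i$, if there is one, we obtain for $m\ge i$
$$
|\theta_m-\theta_\infty|\le|\theta_i-\theta_\infty|+\kappa\gamma_{i+1}+2\sup_{j\ge i}|S_j-S_i|. \tag{9}
$$
With $i=0$, this dominates the iterates by a variable in $\mathrm L_2$. If $\liminf|\theta_m-\theta_\infty|>0$, they eventually remain in a compact interval on one side of $\theta_\infty$, where $|h|$ is bounded below. This contradicts $\sum\gamma_m=\infty$. Applying (9) along a subsequence tending to $\theta_\infty$ gives almost sure convergence. Dominated convergence then gives Assumption 3.

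**Random instances.** Divide $[0,1]$ into $n$ equal cells, and give them independent signs of mean $u$. As $n\to\infty$, $t_\sigma\to u$ in probability, uniformly in $u$. Each call reveals at most one sign. After averaging over $\sigma$, the output of an algorithm is thus a randomized function of $N$ independent signs of mean $u$, and this function does not depend on $u$.

**Proof of (i).** Take $u=\pm\tau$ with $\tau=1/(4\sqrt N)$. The Kullback–Leibler divergence between the two laws of $N$ signs is $N\tau\log\frac{1+\tau}{1-\tau}\le3/16$. By Pinsker's inequality, their distance is at most $1/3$. For any estimator $\hat t$, one of the two values of $u$ then gives $\mathbb P(|\hat t-u|\ge\tau)\ge1/3$.

Choose $n$ so that $\mathbb P(|t_\sigma-u|>\tau/2)\le1/12$. Some $\sigma$ with $|t_\sigma|\le3\tau/2\le t_0$ then satisfies $\mathbb P(|\hat t-t_\sigma|\ge\tau/2)\ge1/4$. Hence
$$
\sup_\sigma\mathbb E(\hat t-t_\sigma)^2\ge\frac1{256N}. \tag{10}
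$$
Since $\tanh$ is $1$-Lipschitz, the claim on estimators follows.

For a plug-in sampler, let $Y_j$ be the solution held by the first particle. Put $x_j=\mathbb P(Y_j=1)$ and $x_*(t)=\Phi(w_*(t))=\pi_{\theta_\infty}(y=1)$. The acceptance rule gives
$$
x_{j+1}=\mathbb E\big[w(\theta_j)\big(e^{-\lambda}+(1-e^{-\lambda})Y_j\big)\big].
$$
Since $x_*=w_*(e^{-\lambda}+(1-e^{-\lambda})x_*)$, it follows that
$$
x_{j+1}-x_*\ge w_*(1-e^{-\lambda})(x_j-x_*)+\tfrac18e^{-\lambda}\,\mathbb E(\tanh\theta_j-t)^2 .
$$
We have $x_0\ge w_*\ge x_*$, so $x_j\ge x_*$ for all $j$. Applying (10) to $\tanh\theta_{m-1}$ bounds the worst-case error below by $e^{-\lambda}/(2048N)$.

**Proof of (ii).** We use two classical results of Bernstein (see Trefethen, 2013, Chapter 8).

- A polynomial of degree at most $k$, bounded by $\eta$ on an interval, is bounded by $\eta\varrho^k$ at a given complex point. The constant $\varrho\ge1$ depends only on the interval and the point.
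- A function that polynomials of degree $N$ approximate uniformly on an interval within $O(e^{-cN})$ is analytic there.

Suppose a sampler has worst-case error $\eta_N$. On the random instances, its probability of returning $y=1$ is a polynomial in $u$ of degree at most $N$. Letting $n\to\infty$ shows that
$$
\inf_{\deg\mathsf p\le N}\ \sup_{|u|\le t_0/2}|\mathsf p(u)-x_*(u)|\le\eta_N. \tag{11}
$$
Write $x_*=\mathsf a/\mathsf b$, with $\mathsf a=e^{-\lambda}w_*$ and $\mathsf b=1-(1-e^{-\lambda})w_*$. We have $0<\mathsf b\le1$ on the interval. The quadratic $\mathsf b$ has a complex root $u_1$, at which $\mathsf a(u_1)\ne0$. The first result, applied to $\mathsf b\mathsf p-\mathsf a$, gives $\eta_N\ge|\mathsf a(u_1)|\varrho^{-N-2}$.

For the upper bound, note that $h=h_t$ depends on $\sigma$ only through $t$ and is smooth in $(t,\theta)$. Choose a rational $\beta$ with $|\beta h_0'(0)-1|<1/150$. Take $I=\{1\}$, $F=\beta h$ and $\vartheta=0$. For small $t_0$, Proposition 5.2 applies to the whole family with the same constants, and $\theta_\star=\theta_\infty$.

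Run $\lfloor c'N\rfloor$ steps of Stage 3 and stop at $N$ calls. For small $c'$, (4) and (7) bound the error by $e^{-cN}$.

**Proof of (iii).** Add $\psi(\tanh\theta)$ to (3), where $\psi(v)=c_0e^{-1/v}\mathbf 1_{v>0}$. Choose $c_0>0$ so that $|\psi|,|\psi''|\le1/8$ on $[-1,1]$. The probabilities stay in $[1/4,7/8]$, so every derivative of $\log p_\theta$ is bounded.

The function $v\mapsto\frac18(v-t)^2+\psi(v)$ is strongly convex on $[-1,1]$, with a minimizer between $0$ and $t$. The verification of Assumptions 3 and 4 used only the sign of $h$ and real Lipschitz bounds, so it still applies.

The minimum of $w$ now equals $(3-t^2)/8$ for $t\le0$ and is strictly larger for $t>0$. Hence the new $x_*$ is continuous but not analytic at $0$. Inequality (11) remains valid, and the second result of Bernstein rules out $\eta_N=O(e^{-cN})$. ∎
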